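# Instance-Optimal Approximation Factors for Offline Reinforcement Learning with Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a function class only approximates the value function, offline reinforcement learning (RL) multiplies the approximation error by some factor. Sharp results on this factor have concerned linear policy evaluation. We determine it exactly for general function approximation, in both value estimation and policy optimization. For every transition kernel and every fully supported data distribution, the best factor attainable with a sample size independent of the number of states equals the worst-case factor of state aggregation. One estimator attains it on all of these instances at once. It needs a number of samples logarithmic in the size of the class, and it is told neither the norm nor the coverage of the data.

We then evaluate the factor. For on-policy data in $L_2$, it is of the order of the square root of the chain's discounted relaxation time. For off-policy data with $\|P\|_2\le\rho$, it is exactly $(1-\gamma^2\rho^2)^{-1/2}$, and it is infinite once $\gamma\rho\ge1$. For policy optimization under $L_\infty$ misspecification, it is exactly $4/(1-\gamma)^2$.

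## 1 Introduction

The function classes used in RL seldom contain the value function they are meant to represent. A useful guarantee therefore compares the learner's error with that of the best member of the class. The ratio between the two, once the statistical error has vanished, is the *approximation factor*. It equals one in regression, and it can be much larger when values are learned from transitions.

Amortila, Jiang and Szepesvári (2023) identified the optimal factors, up to constants, for linear off-policy value estimation. Their work leaves three matters open.

- It treats linear classes.
- It treats policy evaluation, and ends by asking about policy optimization.
- Its learners have infinite data. With visible states and full support, they reach factor one by tabulating the model, which is impossible on a large state space.

We ask: *for given dynamics and a given data distribution, what is the smallest approximation factor of a learner that accepts any function class and whose sample size does not grow with the number of states?*

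The answer is a number $\alpha^\star$ defined through state aggregation alone. Merge states, solve the averaged model, and divide the resulting loss by the approximation error of the partition. Then $\alpha^\star$ is the largest such ratio.

Aggregation is a very special kind of function approximation, and the partition that represents a whole class can have exponentially many cells. Our main step avoids that partition. From $O(\log|\mathcal F|)$ samples we learn one predictor with the following property: *for every $f\in\mathcal F$, it nearly solves the averaged model of some partition that represents $f$.* Bounds for aggregation then transfer to arbitrary classes with no loss in the constant. Conversely, every error of aggregation can be forced on every competing learner with a class of two functions, even when states are visible.

Table 1 lists the consequences, with $H=1/(1-\gamma)$.

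| Data | Task and norm | Optimal factor |
|---|---|---|
| Any single environment $E$ | estimation or control, $L_p$ | $=\alpha^\star(E)$ |
| Any single chain, $\mu$ stationary | evaluation, $L_2$ | $\approx(1-\gamma+\gamma\,\mathrm{gap})^{-1/2}$ |
| $\mu$ stationary | evaluation, $L_p$, $p\le2$ | $\approx H^{1/p}$ |
| $\mu$ stationary | evaluation, $L_p$, $p\ge2$ | $\approx\sqrt{H\min(p,H)}$ |
| $\Vert P\Vert_2\le\rho$ | evaluation, $L_2$ | $=(1-\gamma^2\rho^2)^{-1/2}$, or $\infty$ if $\gamma\rho\ge1$ |
| Coverage at most $C$ | evaluation, $L_p$ | $\approx HC^{1/p}$ |
| Coverage at most $C$ | control, $L_p$ | $\approx H^2C^{1/p}$ |
| Full support | control, $L_\infty$ | $=4H^2$ |

*Table 1. The sign $=$ means exact equality, and $\approx$ means equality up to absolute constants. The two coverage rows take $\gamma\ge1/2$ and $C\ge14$. The last six rows are worst cases over the stated family.*

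## 2 Problem setup

**Environments and rewards.** Fix a discount $\gamma\in(0,1)$ and an action set $\mathcal A$ of size $A$. An *environment* $E=(\mathcal S,P,\mu,d_0)$ consists of a finite state space, a transition kernel, a data distribution $\mu>0$ on $\mathcal S\times\mathcal A$, and an initial distribution. A reward kernel $R(\cdot\mid s,a,s')$ on $[-1,1]$ completes it to a Markov decision process.

We write $T$ for the Bellman optimality operator, $Q^\star$ and $V^\star$ for the optimal values, $J(\pi)$ for the return from $d_0$, and $J^\star$ for the optimal return. The case $A=1$ is policy evaluation, and there we write $V$ for $Q^\star$. The symbol $\|\cdot\|_p$ denotes the $L_p(\mu)$ norm and its operator norm.

**Observation model.** The learner receives a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-H,H]$ and $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. It sees the states themselves, but does not know $P,\mu,d_0$ or $R$. The misspecification is
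$$\delta_p=\min_{f\in\mathcal F}\|f-Q^\star\|_p .$$
An infinite class can be replaced by a sup-norm cover. We consider two tasks.

- *Estimation*, for $1\le p<\infty$. The output is any function $\widehat Q$ with values in $[-H,H]$, and the loss is $\|\widehat Q-Q^\star\|_p$.
- *Control*, for $1\le p\le\infty$. The output is any policy $\pi$, possibly history-dependent, and the loss is $J^\star-J(\pi)$.

**Large state spaces.** A *refinement* of $E$ splits each state $s$ into finitely many copies $\tilde s$, with probabilities $O(\tilde s\mid s)>0$. A copy is drawn afresh at each visit:
$$\tilde P(\tilde s'\mid\tilde s,a)=P(s'\mid s,a)\,O(\tilde s'\mid s'),\qquad \tilde\mu(\tilde s,a)=\mu(s,a)\,O(\tilde s\mid s),$$
and likewise for $d_0$. This is the usual block MDP over $E$. The learner is not told which copies belong together. A refinement of a refinement is again a refinement.

**Definition 2.1 (Approximation factor).** Fix a task and $p$. The factor $\alpha^{\mathsf L}(E)$ of a learner $\mathsf L$ is the infimum of the $\alpha\geq 0$ with the following property. For each $N$ there is a sequence $\varepsilon_n\to0$ such that
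$$\mathbb E[\text{loss}]\le\alpha\,\delta_p+\varepsilon_n$$
for all refinements of $E$, all reward kernels on them, and all classes of size at most $N$.

Uniformity over refinements expresses that the sample size does not depend on the number of states.

**Coverage.** Let $C(E)$ be the least $C$ such that $P(s'\mid s,a)\le C\mu(s',a')$ and $d_0(s')\le C\mu(s',a')$ for all arguments. This pushforward coefficient is finite and is unchanged by refinement. If $\nu$ is a mixture of $d_0$ and rows of $P$, then bounding a maximum by a sum and applying Jensen's inequality gives
$$\mathbb E_{s\sim\nu}\max_a|h(s,a)|\le C^{1/p}\|h\|_p.\tag{1}$$

For evaluation, assuming full support loses nothing. Unsupported states that cannot be reached from the support can be deleted. If one can be reached, changing its reward produces two different value functions with the same data, so every factor is infinite.

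## 3 Background

An *abstraction* is a surjection $\varphi:\mathcal S\to\mathcal X$. A function is *$\varphi$-measurable* if it depends only on $(\varphi(s),a)$. Let $\Pi$ be conditional expectation under $\mu$ given $(\varphi(s),a)$.

The *Bayes model* is the decision process on $\mathcal X$ whose data have the law of $(\varphi(s),a,r,\varphi(s'))$ and whose initial distribution is the image of $d_0$. Removing its rewards leaves the *Bayes environment*. Its optimal action-value function $q_\varphi$, viewed on $\mathcal S$, is the unique solution of
$$q_\varphi=\Pi Tq_\varphi .$$

Let $\delta_p(\varphi)$ be the $L_p$ distance from $Q^\star$ to the $\varphi$-measurable functions. For estimation, put $\mathrm{loss}(\varphi)=\|q_\varphi-Q^\star\|_p$. For control, let $\mathrm{loss}(\varphi)$ be the largest loss of a policy $\mathcal X\to\mathcal A$ that is greedy for $q_\varphi$.

**Definition 3.1 (Aggregation factor).** Let $\alpha^\star(E)$ be the supremum of $\mathrm{loss}(\varphi)/\delta_p(\varphi)$ over all refinements of $E$, all bounded rewards on them, and all abstractions with $\delta_p(\varphi)>0$.

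The ratio is invariant under scaling of the rewards, so their range does not matter. The next lemma, proved in Appendix A.1, shows that $\alpha^\star$ is finite and that $\mathrm{loss}(\varphi)=0$ whenever $\delta_p(\varphi)=0$.

**Lemma 3.2.** Let $C=C(E)$. Then $\mathrm{loss}(\varphi)\le2HC^{1/p}\delta_p(\varphi)$ for estimation, and $\mathrm{loss}(\varphi)\le4H^2C^{1/p}\delta_p(\varphi)$ for control.

## 4 The Approximation Ratio of an Arbitrary Environment

### 4.1 A calibrated estimator attains the aggregation factor

Fix $\varepsilon\in(0,1]$ and $m=\lceil3/\varepsilon\rceil$. Let $G$ be the grid of $m+1$ equally spaced points from $-H$ to $H$, and let $\bar f$ denote $f$ rounded to $G$.

A *predictor* $\kappa$ assigns to each state a distribution over $G^{\mathcal A}$. Given a transition, draw $z\sim\kappa(s)$ and $z'\sim\kappa(s')$ independently, and define
$$\Delta=z(a)-r-\gamma\max_{a'}z'(a'),\qquad \mathrm{Cal}_f(\kappa)=\mathbb E\,\Big|\,\mathbb E\big[\Delta\mid z,\bar f(s,\cdot),a\big]\Big| .$$
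If $\mathrm{Cal}_f(\kappa)=0$, then $z$ solves the Bayes model of the abstraction $(z,\bar f(s,\cdot))$. Our first result achieves this approximately for all $f$ together. It assumes neither coverage nor realizability.

**Theorem 4.1.** There are an absolute constant $c_0$ and a rule for choosing $\kappa$ from the data such that $\mathbb E\max_{f\in\mathcal F}\mathrm{Cal}_f(\kappa)\le\varepsilon H$ whenever
$$n\ge c_0\,\frac{A\log(5/\varepsilon)}{\varepsilon^4}\Big(\log|\mathcal F|+A(5/\varepsilon)^{2A}\Big).\tag{2}$$

*Proof (sketch).* The targets depend on the predictor being calibrated. We build a convex set of predictors that is small enough for uniform convergence, yet contains a calibrated predictor for every possible vector of targets. Kakutani's theorem then gives a predictor calibrated to its own targets. The full proof is in Appendix A.2. ∎

The *calibrated learner* uses the smallest $\varepsilon\in\{1,\frac12,\frac13,\dots\}$ allowed by (2), and acts arbitrarily if there is none. For estimation it returns $\widehat Q(s,a)=\mathbb E_{z\sim\kappa(s)}z(a)$. For control it draws $z\sim\kappa(s)$ at each visit and plays the first maximizer of $z$.

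**Theorem 4.2.** Assume (2), and write $\alpha^\star=\alpha^\star(E)$ and $C=C(E)$. On every refinement of $E$, for all rewards and classes, the calibrated learner satisfies
$$\mathbb E[\text{loss}]\le\alpha^\star\delta_p+2(\alpha^\star+1)CH^2\varepsilon+\begin{cases}2H\varepsilon^{1/p}&\text{for estimation,}\\0&\text{for control.}\end{cases}$$
For estimation with $A=1$ and $\gamma\|P\|_p<1$, the terms after $\alpha^\star\delta_p$ may be replaced by $3(\alpha^\star+1)H\varepsilon^{1/p}/(1-\gamma\|P\|_p)$.

*Proof (sketch).* The random prediction defines a further refinement. On it, a small change of the rewards makes $z$ exactly a Bayes solution, so Definition 3.1 applies. See Appendix A.3. ∎

The second form of the bound covers on-policy data and does not involve $C$.

### 4.2 Without aliasing: the aggregation factor is necessary

**Theorem 4.3.** Suppose that $\mathsf L$ has a finite factor on every Bayes environment of every refinement of $E$. Then $\alpha^{\mathsf L}(E)\ge\alpha^\star(E)$. Classes of two functions suffice.

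*Proof (sketch).* Split the states into so many copies that none is seen twice. The true model and its Bayes model then produce nearly the same data. The class contains $q_\varphi$, so the Bayes model is realizable and forces the learner's answer. See Appendix A.4. ∎

The hypothesis excludes learners tailored to a single environment. Combining the two theorems gives our main result.

**Corollary 4.4 (Instance optimality).** The calibrated learner has factor exactly $\alpha^\star(E)$ for every environment $E$, both tasks and every admissible $p$. No learner whose factor is everywhere finite has a smaller factor on even one environment. Moreover, if a family $\mathfrak E$ is closed under refinement and under passing to Bayes environments, then
$$\inf_{\mathsf L}\sup_{E\in\mathfrak E}\alpha^{\mathsf L}(E)=\sup_{E\in\mathfrak E}\alpha^\star(E),$$
where the infimum is over all learners.

We call this common value the *optimal factor* of $\mathfrak E$. All families in Table 1 are closed in this sense, because both operations preserve stationarity and neither increases $\|P\|_2$ or $C(E)$.

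When $A=1$, subtracting $q_\varphi(s)-\gamma q_\varphi(s')$ from the reward makes the Bayes solution zero. The hard class then has the form $\{0,f\}$. One-dimensional linear classes are therefore already as hard as arbitrary ones.

## 5 Approximation Ratios for Policy Evaluation

In this section $A=1$. The factor then has a formula that involves only $P$, $\mu$ and $\gamma$. Proofs are in Appendix B.

**Lemma 5.1.** Let $u:\mathcal S\to\mathbb R$ and $s\sim\mu$. Let $(b,g)$ be finitely valued real random variables, jointly distributed with $s$, such that
$$\mathbb E[b\mid s]=(u-\gamma Pu)(s),\qquad\mathbb E[b\mid g]=0 .$$
Put $W=b+\gamma(Pu)(s)$. Then $\|W\|_p\ge\|u\|_p$, and
$$\alpha^\star(E)=\sup_{(u,b,g):\,W\ne0}\frac{\|W\|_p}{\|W-g\|_p}.$$

### 5.1 On-policy data: the relaxation time determines the factor

Suppose that $\mu P=\mu$. Let $\mathrm{gap}$ be the spectral gap, capped at one:
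$$\mathrm{gap}=1\wedge\inf\big\{\tfrac12\mathbb E(u(s)-u(s'))^2:\ \mathbb Eu=0,\ \|u\|_2=1\big\}.$$
The chain need not be reversible or irreducible.

**Theorem 5.2.** Let $p=2$ and $\lambda=1-\gamma+\gamma\,\mathrm{gap}$. Every stationary environment satisfies
$$\frac1{\sqrt{8\lambda}}\le\alpha^\star(E)\le\sqrt{\frac2\lambda}.$$

*Proof (sketch).* The upper bound is an energy estimate. For the lower bound, take a slowly varying $u$, and label each state by a random level that $u$ crosses in one step. Stationarity balances the upward and downward crossings of each level, which gives $\mathbb E[b\mid g]=0$. ∎

**Theorem 5.3.** Up to absolute constants, the optimal factor of the stationary environments is $H^{1/p}$ for $1\le p\le2$, and $\sqrt{H\min(p,H)}$ for $2\le p<\infty$.

### 5.2 Off-policy data: the contraction threshold is sharp

**Theorem 5.4.**

(a) Let $p=2$ and $\rho\ge1$. The optimal factor of $\{E:\|P\|_2\le\rho\}$ is $(1-\gamma^2\rho^2)^{-1/2}$ if $\gamma\rho<1$, and is infinite otherwise. For stationary environments it is $(1-\gamma^2)^{-1/2}$.

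(b) For $C\ge3$, the optimal factor of $\{E:C(E)\le C\}$ lies between $\gamma HC^{1/p}/6$ and $2HC^{1/p}$.

Thus the classical constant of linear temporal-difference learning is the exact answer for arbitrary classes.

In the regime of part (a), an explicit algorithm approaches this constant at a fast rate. Start from uniform weights $w_1$ on $\mathcal F$, set $v_t=\sum_fw_t(f)f$, and update
$$w_{t+1}(f)=w_t(f)\Big(1+\beta\,\big(v_t(s_t)-r_t-\gamma v_t(s_t')\big)\big(v_t(s_t)-f(s_t)\big)\Big).$$

**Proposition 5.5.** Let $\|P\|_2\le\rho<1/\gamma$ and $\alpha=(1-\gamma^2\rho^2)^{-1/2}$. Take $\xi\in(0,\frac12]$ and $\beta=\xi/(16\alpha^2H^2)$. Then $\hat v=\frac1n\sum_{t\le n}v_t$ satisfies
$$\mathbb E\|\hat v-V\|_2^2\le(1+4\xi)\,\alpha^2\delta_2^2+\frac{64\,\alpha^4H^2\log|\mathcal F|}{\xi n}.$$

## 6 Approximation Ratios for Policy Optimization

**Theorem 6.1.** Consider control with $A=2$.

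(a) For $p=\infty$, the optimal factor of the family of all environments is exactly $4H^2$.

(b) For $C\ge14$ and $1\le p\le\infty$, the optimal factor of $\{E:C(E)\le C\}$ lies between $H^2(C/12)^{1/p}$ and $4H^2C^{1/p}$.

The upper bounds hold for every $A$.

*Proof (sketch).* The upper bounds come from Lemma 3.2. For the lower bounds, aggregation overvalues one action and undervalues the other, each by nearly $2H$ times the misspecification. The policy then repeats the wrong choice forever. See Appendix C. ∎

Under $L_\infty$ misspecification, poor coverage therefore raises the sample size but cannot push the factor above $4H^2$. The quadratic dependence on $H$ is necessary even with constant coverage and history-dependent policies.

## 7 Related works

**Linear classes.** The closest work is Amortila, Jiang and Szepesvári (2023). We take from it the question, the Bayes model, and the device of forcing an answer through a realizable alternative. Its aggregation estimator has $L_\infty$ factor $2H$, but needs data on every distinct feature vector. The on-policy bound for linear temporal-difference learning goes back to Tsitsiklis and Van Roy (1997), and our upper bound on $\alpha^\star$ in Theorem 5.4(a) is that classical contraction estimate. Mou, Pananjady and Wainwright (2020) prove lower bounds of matching order for linear classes when samples are scarce relative to states. Amortila et al. (2026) study coverage for realizable linear evaluation.

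**General classes.** Xie and Jiang (2021) introduced the use of partitions built from pairs of candidates. Their algorithm BVFT has control factor $(4+8\sqrt{C'})H^2$, where $C'\ge C(E)$ is their coverage coefficient. Theorem 6.1 removes the coverage term and shows that the remainder is exact. Van der Laan, Syrgkanis and Kallus (2026) prove oracle inequalities for selection from misspecified classes, using a coercivity condition or estimated occupancy ratios. Amortila, Cao and Krishnamurthy (2024) avoid the amplification of $L_\infty$ misspecification by distribution shift in regression, and apply this to RL.

Foster et al. (2022) and Jia et al. (2024) use block MDPs for lower bounds under realizability. The latter show that an aggregated model governs the sample complexity of evaluation. Theorem 4.3 adapts their lifting. We know of no earlier exact or instance-wise determination of the factor for general classes.

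**Aggregation and control.** The $H^2$ loss of the greedy aggregated policy is classical (Tsitsiklis and Van Roy, 1996). It improves to order $H$ with on-policy weights (Van Roy, 2006). Non-stationary policies give a similar improvement under stronger approximation assumptions (Scherrer and Lesner, 2012). Theorem 6.1 rules out such a gain in our setting for every learner.

**Calibration.** Theorem 4.1 is a self-consistent form of multicalibration (Hébert-Johnson et al., 2018). The use of one predictor for many losses follows Gopalan et al. (2022). The first step of our proof is the standard hedging argument for calibrated forecasts (Foster and Hart, 2021), and the sparsification is Maurey's sampling argument. Bellman calibration of fitted value predictors is studied by van der Laan and Kallus (2025) and Morimura (2026). The update in Proposition 5.5 is the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007), applied to temporal differences.

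## 8 Conclusion

In every environment, the unavoidable amplification of misspecification is exactly that of state aggregation, and one calibrated learner attains it.

The result has limits. The factor is a worst case over rewards and classes, so a particular class may allow a smaller one. Our estimates need not belong to $\mathcal F$. The lower bound uses rewards that can depend on the next state, which the model of Amortila, Jiang and Szepesvári excludes; the upper bounds hold in both models. The calibrated learner is not computationally efficient, and (2) is exponential in the number of actions and is not claimed to be optimal in $\varepsilon$. The corresponding question for online exploration remains open.

## Appendix A: Proofs for Sections 3 and 4

We use the following identity, which holds for every policy:
$$J^\star-J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big).\tag{3}$$

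### A.1 Proof of Lemma 3.2

Put $\zeta=\Pi Q^\star-Q^\star$. Since $\Pi$ fixes measurable functions and is non-expansive in $L_p$, we have $\|\zeta\|_p\le2\delta_p(\varphi)$. Also
$$q_\varphi-Q^\star=\zeta+\Pi(Tq_\varphi-TQ^\star).\tag{4}$$
Let $D=\|Tq_\varphi-TQ^\star\|_\infty$. Then $|q_\varphi-Q^\star|\le|\zeta|+D$, and (1) gives $D\le\gamma(C^{1/p}\|\zeta\|_p+D)$. Hence $D\le\gamma HC^{1/p}\|\zeta\|_p$.

Since $1+\gamma H=H$, both $\|q_\varphi-Q^\star\|_p$ and $\mathbb E_\nu\max_a|q_\varphi-Q^\star|$ are at most $2HC^{1/p}\delta_p(\varphi)$, for every $\nu$ as in (1). For a greedy action, the gap in (3) is at most $2\max_a|q_\varphi-Q^\star|(s_t,a)$. Summing over $t$ gives the control bound. ∎

### A.2 Proof of Theorem 4.1

A *test* is a function $c(z,s,a)=\sigma(z,\bar f(s,\cdot),a)$, where $f\in\mathcal F$ and $\sigma$ takes values in $\{\pm1\}$. The number $M$ of tests satisfies $\log M\le\log|\mathcal F|+A(m+1)^{2A}$, and
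$$\max_f\mathrm{Cal}_f(\kappa)=\max_c\mathbb E[c(z,s,a)\Delta].$$

**Step 1: hedging at one state.** For every $w:G^{\mathcal A}\times\mathcal A\to[-1,1]$ there is a distribution $\pi_w$ on $G^{\mathcal A}$ with
$$\mathbb E_{z\sim\pi_w}\big[w(z,a)(z(a)-y)\big]\le H/m\quad\text{for all }a\text{ and all }y\in[-H,H].\tag{5}$$
By linearity in $y$, it suffices to consider the finite game in which the opponent picks $(a,y)\in\mathcal A\times\{\pm H\}$. Against a mixed strategy, let $z(a)$ be the rounding of $\mathbb E[y\mid a]$. The payoff is then at most $H/m$, so the minimax theorem gives (5). Fix one such $\pi_w$ for each $w$.

**Step 2: the predictors.** For a $k$-tuple of tests $\mathbf c=(c_1,\dots,c_k)$, define
$$w_{\mathbf c,s}=\frac1k\sum_jc_j(\cdot,s,\cdot),\qquad\kappa_{\mathbf c}(s)=\pi_{w_{\mathbf c,s}}.$$
Let $\mathcal K$ be the convex hull of these at most $M^k$ predictors. It does not depend on the data. For $\kappa,\kappa'\in\mathcal K$, define
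$$y_i(\kappa')=r_i+\gamma\,\mathbb E_{z'\sim\kappa'(s_i')}\max_{a'}z'(a')\in[-H,H],$$
$$\widehat B_c(\kappa,\kappa')=\frac1n\sum_i\mathbb E_{z\sim\kappa(s_i)}\Big[c(z,s_i,a_i)\big(z(a_i)-y_i(\kappa')\big)\Big].$$
The rule returns a minimizer of $\max_c\widehat B_c(\kappa,\kappa)$ over $\mathcal K$.

**Step 3: fixed targets.** Put $\ell=\log(2(m+1)^A)$ and $\tau=H/m+2H\sqrt{2\ell/k}$. We claim that for every $\kappa'$, some $\kappa\in\mathcal K$ has $\max_c\widehat B_c(\kappa,\kappa')\le\tau$.

By the minimax theorem, it suffices to answer each distribution over tests. Let $\bar c$ be the mean of such a distribution. Draw the $k$ entries of $\mathbf c$ independently from it, and take $\kappa=\mathbb E\kappa_{\mathbf c}\in\mathcal K$. By (5), the contribution of sample $i$ is at most
$$\frac Hm+2H\,\mathbb E_{\mathbf c}\max_z\big|\bar c(z,s_i,a_i)-w_{\mathbf c,s_i}(z,a_i)\big|.$$
Hoeffding's maximal inequality bounds the expectation by $\sqrt{2\ell/k}$. This proves the claim.

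**Step 4: self-consistent targets.** Consider the correspondence
$$\kappa'\mapsto\{\kappa\in\mathcal K:\max_c\widehat B_c(\kappa,\kappa')\le\tau\}.$$
Its values are nonempty by Step 3. They are convex and its graph is closed, because $\widehat B_c$ is affine in each argument. The set $\mathcal K$ is a finite-dimensional polytope, so Kakutani's theorem gives a fixed point. The returned predictor therefore satisfies $\max_c\widehat B_c(\kappa,\kappa)\le\tau$.

**Step 5: generalization.** Let $B_c$ be the population version of $\widehat B_c$. The difference $B_c-\widehat B_c$ is affine in each argument. Its maximum over $(c,\kappa,\kappa')$ is therefore attained at one of at most $M^{2k+1}$ fixed triples. Each summand lies in $[-2H,2H]$, so the expected maximum is at most $2H\sqrt{6k\log M/n}$. Hence
$$\mathbb E\max_f\mathrm{Cal}_f(\kappa)\le\frac Hm+2H\sqrt{\frac{2\ell}k}+2H\sqrt{\frac{6k\log M}n}.$$
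Take $k=\lceil72\ell/\varepsilon^2\rceil$. Each term is at most $\varepsilon H/3$ once $n\ge216k\log M/\varepsilon^2$. Since $m+1\le5/\varepsilon$, this follows from (2). ∎

### A.3 Proof of Theorem 4.2

Fix the data. Let $f$ attain $\delta_p$ and put $t=\mathrm{Cal}_f(\kappa)$, so that $\mathbb Et\le\varepsilon H$.

Refine each state $s$ further into the pairs $(s,z)$ with $\kappa(z\mid s)>0$, using these probabilities. The result is still a refinement of $E$, and it has the same optimal values. On it, take the abstraction $\varphi(s,z)=(z,\bar f(s,\cdot))$. Regard $z$ as the measurable function $((s,z),a)\mapsto z(a)$, and put
$$h=z-\Pi Tz=\mathbb E[\Delta\mid\varphi,a].$$
Then $h$ is measurable, $\|h\|_1=t$ and $|h|\le2H$.

Add $h$ to the rewards, and mark the new problem by a superscript $+$. We have $\Pi T^+z=\Pi Tz+h=z$. Thus $z$ is exactly the Bayes solution of the new problem.

Let $D=\|Q^{\star+}-Q^\star-h\|_\infty$. The two Bellman equations and (1) give $D\le\gamma(Ct+D)$, so $D\le HCt$. The function $\bar f+h$ is measurable and lies within $\delta_p+H/m+D$ of $Q^{\star+}$ in $L_p$. By Definition 3.1,
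$$\mathrm{loss}^+(\varphi)\le\alpha^\star\big(\delta_p+H/m+HCt\big).$$
The expectation of the right side is at most $\alpha^\star\delta_p+2\alpha^\star CH^2\varepsilon$.

*Estimation.* By Jensen's inequality,
$$\|\widehat Q-Q^\star\|_p\le\|z-Q^\star\|_p\le\mathrm{loss}^+(\varphi)+D+\|h\|_p .$$
Also $\|h\|_p\le(2H)^{1-1/p}t^{1/p}$, whose expectation is at most $2H\varepsilon^{1/p}$. Taking expectations gives the bound.

*Control.* On the further refinement, the returned policy is deterministic, depends only on $\varphi$, and is greedy for $z$. By (1), adding $h$ changes the return of every policy by at most $HCt$. The loss is therefore at most $\mathrm{loss}^+(\varphi)+2HCt$, and we take expectations.

*The last statement.* Refinement does not increase $\|P\|_p$. Hence $D'=\|V^+-V\|_p\le\|h\|_p/(1-\gamma\|P\|_p)$. Using $\bar f$ as the measurable approximant of $V^+$, the loss is at most $\alpha^\star(\delta_p+H/m+D')+D'$. Take expectations. ∎

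### A.4 Proof of Theorem 4.3

Fix a refinement of $E$ with state space $\mathcal S$, rewards scaled into $[-\frac12,\frac12]$, and an abstraction $\varphi$ with $\delta_p(\varphi)>0$. It suffices to prove that $\alpha^{\mathsf L}(E)\ge\mathrm{loss}(\varphi)/\delta_p(\varphi)$.

For control, let $\pi_\varphi$ be the worst greedy policy, and add a small bonus $\beta>0$ to the reward of its actions. This adds $\beta\mathbf 1\{a=\pi_\varphi(x)\}+\gamma\beta H$ to $q_\varphi(x,a)$. The loss of $\pi_\varphi$ and the quantity $\delta_p(\varphi)$ are continuous in $\beta$. We may therefore assume that $\pi_\varphi$ is greedy with a gap of at least $\beta>0$.

Let $f$ be a best measurable approximant of $Q^\star$. After clipping, it takes values in $[-H,H]$.

**Two instances.** Put $K=n^3|\mathcal S|!$. Both instances have state space $\mathcal X\times[K]$ and class $\{q_\varphi,f\}$, with both functions ignoring the index in $[K]$.

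- $I_0$ is the Bayes model, refined by a uniform index. It is realizable.
- For $I_1$, split each $\{x\}\times[K]$ uniformly at random into equal parts labelled by the states in $\varphi^{-1}(x)$. Refine the true model by drawing a uniform element of the appropriate part. Every outcome of the split is a refinement of $E$ with misspecification at most $\delta_p(\varphi)$.

**The data are nearly identical.** The sequence of tuples $(x,a,r,x')$ has the same law in both instances. Condition on the underlying unrefined transitions. In either instance, two of the $2n$ observed states coincide with probability at most $2n^2|\mathcal S|/K$. When none coincide, the indices within each cell are uniform over distinct tuples. For $I_1$ this holds after averaging over the split, by symmetry. The two data laws are therefore within total variation $4/n$.

Let $\ell_0\in[0,2H]$ be the loss that the learner's output would have in $I_0$. By hypothesis and realizability, $\mathbb E_{I_0}\ell_0\to0$ uniformly in $K$. Hence $\mathbb E_{I_1}\ell_0\to0$ as well.

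**The answer is forced.** Put $\Lambda=|\mathcal S|/\min_{s,a}\mu(s,a)$, which does not depend on $n$. For every split, the data distribution and the initial distribution of $I_1$ are at most $\Lambda$ times those of $I_0$. The same holds for the joint law of reward and next state from any state-action pair. Indeed, each true row enters its Bayes row with weight at least $\min\mu$, and each part has at least $K/|\mathcal S|$ elements.

For estimation, the triangle inequality now shows that the loss in $I_1$ is at least $\mathrm{loss}(\varphi)-\Lambda\ell_0$.

For control, fix an integer $L$. By (3), the output policy departs from $\pi_\varphi$ during the first $L$ steps of $I_0$ with probability at most $\ell_0/(\beta\gamma^L)$. In $I_1$ this probability is at most $\Lambda^L$ times larger. Coupling the two policies until the first departure shows that the loss in $I_1$ is at least
$$\mathrm{loss}(\varphi)-2H\gamma^L-\frac{2H\Lambda^L\ell_0}{\beta\gamma^L}.$$
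Let $n\to\infty$ and then $L\to\infty$.

In both tasks, the expected loss averaged over the split has limit inferior at least $\mathrm{loss}(\varphi)$. Every $\alpha$ admissible in Definition 2.1 must therefore satisfy $\alpha\,\delta_p(\varphi)\ge\mathrm{loss}(\varphi)$. ∎

## Appendix B: Proofs for Section 5

For the upper bounds, fix a refinement, rewards, an abstraction $\varphi$, and a measurable $f$. Put
$$e=q_\varphi-V,\qquad\eta=f-V,\qquad w=(I-\gamma P)e .$$
Then $\Pi w=0$ and $e-\eta$ is measurable, so $\langle w,e\rangle=\langle w,\eta\rangle$ in $L_2(\mu)$.

If $\|P\|_2\le\rho$, then expanding $\|e-w\|_2^2\le\gamma^2\rho^2\|e\|_2^2$ gives
$$(1-\gamma^2\rho^2)\|e\|_2^2+\|w\|_2^2\le2\langle w,e\rangle .\tag{6}$$
Inequality (6) holds for every function $e$, with $w=(I-\gamma P)e$.

### B.1 Proof of Lemma 5.1

Given $(u,b,g)$, refine $s$ into $(s,b,g)$, pay reward $b$, and use $g$ as the abstraction. Since $\mathbb E[W\mid s]=u(s)$, the function $W$ solves the Bellman equation, and $\|W\|_p\ge\|u\|_p$. The Bayes model has zero mean rewards, so $q_\varphi=0$. Hence $\|W\|_p\le\alpha^\star\|W-g\|_p$.

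Conversely, take any refinement, rewards, abstraction and measurable $f$. Set $u=-\mathbb E[e\mid s]$, where $s$ is the unrefined state, and set $b=-w$ and $g=f-q_\varphi$. Both constraints hold. We get $W=-e$ and $W-g=-\eta$, so the ratio is $\|e\|_p/\|\eta\|_p$. ∎

### B.2 Proof of Theorem 5.2

*Upper bound.* Stationarity gives $\|P\|_2=1$. By (6), $\|w\|_2^2\le2\langle w,\eta\rangle$. Thus $\|w\|_2\le2\|\eta\|_2$ and $\langle w,e\rangle\le2\|\eta\|_2^2$.

Also $0=\mathbb Ew=(1-\gamma)\mathbb Ee$. Let $\bar e$ be the average of $e$ over the copies of each state. Then
$$\langle e,Pe\rangle=\langle\bar e,P\bar e\rangle\le(1-\mathrm{gap})\|e\|_2^2 .$$
Therefore $\lambda\|e\|_2^2\le\langle w,e\rangle\le2\|\eta\|_2^2$.

*Level crossings.* Given $u$ and $s\sim\mu$, draw $s^+\sim P(s)$ and write $u^+=u(s^+)$. Let $U$ be uniform between $u(s)$ and $u^+$, and let $X$ be the largest value of the function $u$ that is at most $U$. Then $X$ is finitely valued and lies between $u(s)$ and $u^+$. For a bounded $\psi$ with antiderivative $\Psi$, stationarity gives
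$$\mathbb E[(u-u^+)\psi(U)]=\mathbb E[\Psi(u)-\Psi(u^+)]=0 .$$
Consequently
$$\mathbb E[u-u^+\mid X]=0 .\tag{7}$$

*Lower bound.* Since $q_\varphi$ is measurable, $\alpha^\star\ge1$. We may therefore assume that $\mathrm{gap}<1$. Let $u$ attain the gap, and set
$$(b,g)=\begin{cases}(u-u^+,\ X)&\text{with probability }\gamma,\\(u,\ 0)&\text{with probability }1-\gamma,\end{cases}$$
using an independent coin. The constraints of Lemma 5.1 follow from (7) and $\mathbb Eu=0$.

In the first case, $W-g=(u-X)+(\gamma Pu-u^+)$. We have $\mathbb E(u-X)^2\le2\,\mathrm{gap}$ and
$$\mathbb E(u^+-\gamma Pu)^2=\mathbb E\operatorname{Var}(u^+\mid s)+(1-\gamma)^2\|Pu\|_2^2\le2\,\mathrm{gap}+(1-\gamma)^2 .$$
In the second case, $W-g=u+\gamma Pu$ has norm at most $2$. Altogether,
$$\|W-g\|_2^2\le\gamma\big(8\,\mathrm{gap}+2(1-\gamma)^2\big)+4(1-\gamma)\le8\lambda .$$
Since $\|W\|_2\ge1$, the claim follows. ∎

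### B.3 Proof of Theorem 5.3

*Upper bound for $p\le2$.* By (4), $e=(I-\gamma\Pi P)^{-1}(\Pi-I)V$. This linear map of $V$ annihilates measurable functions, so its norm bounds the ratio. Its norm is at most $2H$ on every $L_p$. On $L_2$, inequality (6) gives
$$(1-\gamma^2)\|e\|_2^2\le2\langle w,\eta\rangle-\|w\|_2^2\le\|\eta\|_2^2,$$
so the norm there is at most $\sqrt H$. Riesz–Thorin interpolation between $L_1$ and $L_2$ gives $2H^{1/p}$.

*Upper bound for $p\ge2$.* Put $g=e-\eta$ and $\psi(t)=|t|^{p-2}t$, and let primes denote values at the next state. Define
$$B=\int_g^{g'}(\psi(t)-\psi(g))\,dt\ge0 .$$
Stationarity gives $\mathbb EB=\mathbb E[\psi(g)(g-g')]$. Since $g$ is measurable, $\mathbb E[\psi(g)(e-\gamma e')]=0$. Using stationarity again, this becomes
$$(1-\gamma)\|g\|_p^p+\gamma\,\mathbb EB=-(1-\gamma)\mathbb E[\psi(g)\eta]-\gamma\,\mathbb E[(\psi(g')-\psi(g))\eta'].$$

Between $g$ and $g'$, the function $\psi$ is increasing and $L$-Lipschitz with $L=(p-1)\max(|g|,|g'|)^{p-2}$. Hence $(\psi(g')-\psi(g))^2\le2LB$, and
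$$|(\psi(g')-\psi(g))\eta'|\le B+\tfrac12L\eta'^2 .$$
Hölder's inequality gives $\frac12\mathbb E[L\eta'^2]\le(p-1)\|g\|_p^{p-2}\|\eta\|_p^2$. Cancelling $\gamma\,\mathbb EB$ yields
$$\|g\|_p^2\le\|g\|_p\|\eta\|_p+pH\|\eta\|_p^2 .$$
Thus $\|e\|_p\le(2+\sqrt{pH})\|\eta\|_p$. Combine this with the bound $2H$.

*Lower bound for $p\le2$.* Take two absorbing states of equal mass, with $u=\pm1$. Let $(b,g)=(0,\gamma u)$ with probability $\gamma$, and $(b,g)=(u,0)$ otherwise. Then $\|W-g\|_p\le2H^{-1/p}$, and Lemma 5.1 gives $\alpha^\star\ge H^{1/p}/2$.

*Lower bound for $p\ge2$.* Let $d=\lceil H\rceil$. Take the chain on $\{\pm1\}^d$ that resamples one random coordinate, with $\mu$ uniform. Let $u$ be the mean of the coordinates. Then $Pu=(1-1/d)u$, so
$$u-\gamma Pu=c\,(u-Pu),\qquad c=(1-\gamma)d+\gamma\le2 .$$
Take $(b,g)=(c(u-u^+),X)$, which is admissible by (7). Pointwise,
$$|W-g|\le|b|+|\gamma Pu-u|+|u-X|\le8/d .$$
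Let $j=\lfloor\min(p,d)/2\rfloor\ge1$. Counting the terms in which $j$ distinct coordinates each appear twice gives
$$\mathbb E(du)^{2j}\ge(2j-1)!!\,(d/2)^j\ge(jd/6)^j .$$
Hence $\alpha^\star\ge d\|u\|_p/8\ge\sqrt{jd/6}/8$. Corollary 4.4 finishes the proof. ∎

### B.4 Proof of Theorem 5.4

(a) By (6), $(1-\gamma^2\rho^2)\|e\|_2^2\le2\langle w,\eta\rangle-\|w\|_2^2\le\|\eta\|_2^2$. This is the upper bound.

For the lower bound, decrease $\rho$ if necessary so that $\theta=\gamma\rho\le1$. The states are $(j,x,y)$ with $0\le j\le L$ and $x,y\in\{\pm1\}$. Level $j$ has mass proportional to $\rho^{-2j}$. Within a level, $x$ and $y$ are uniform signs, with correlation $\theta$ if $j<L$ and correlation $0$ if $j=L$. States of zero mass are omitted.

From $(j,x,y)$ with $j<L$, draw the next state from $\mu$ conditioned on level $j+1$ and first sign $y$. From level $L$, draw it from $\mu$ conditioned on level $0$. Then $\mu P\le\rho^2\mu$, so $\|P\|_2\le\rho$ by Jensen's inequality. If $\rho=1$, then $\mu$ is stationary.

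Pay $\rho^j(x-\theta y)$ at levels $j<L$, and $\rho^Lx$ at level $L$. The value function is $V=\rho^jx$. The abstraction $(j,y)$ has zero mean rewards, so $q_\varphi=0$. Take $f=\theta\rho^jy$ for $j<L$, and $f=0$ at level $L$. Then
$$\frac{\|q_\varphi-V\|_2^2}{\|f-V\|_2^2}=\frac{L+1}{L(1-\theta^2)+1}.$$
Let $L\to\infty$.

(b) The upper bound is Lemma 3.2. For the lower bound, take states $0,1,2$ with masses $1-2/C$, $1/C$ and $1/C$. The initial state is $2$, and every transition leads to $2$. Pay reward $1$ at state $1$ and nothing elsewhere, and merge states $1$ and $2$.

Then $V$ is the indicator of state $1$, so $\delta_p(\varphi)\le C^{-1/p}$. The Bayes value of state $0$ is $\gamma H/2$, and that state has mass at least $1/3$. The loss is therefore at least $\gamma H/6$.

Corollary 4.4 converts these bounds on $\alpha^\star$ into the stated optimal factors. ∎

### B.5 Proof of Proposition 5.5

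Write the update as $w_{t+1}(f)=w_t(f)(1+x_t(f))$. We have $|x_t(f)|\le4H^2\beta\le\frac12$ and $\sum_fw_t(f)x_t(f)=0$. The weights therefore remain a probability vector.

Let $f$ attain $\delta_2$, and put $\eta=f-V$ and $e_t=v_t-V$. From $w_{n+1}(f)\le1$ and $\log(1+x)\ge x-x^2$, we get
$$\sum_t\big(x_t(f)-x_t(f)^2\big)\le\log|\mathcal F| .$$
Put $Z=\frac1n\sum_t\mathbb E\|e_t\|_2^2$. The $t$-th transition is independent of $v_t$, so taking expectations gives
$$\frac1n\sum_t\mathbb E\big\langle(I-\gamma P)e_t,\ e_t-\eta\big\rangle\le\frac{\log|\mathcal F|}{\beta n}+8H^2\beta\,(Z+\delta_2^2).$$
By (6) and $2\langle w,\eta\rangle\le\|w\|_2^2+\|\eta\|_2^2$, twice the left side is at least $\alpha^{-2}Z-\delta_2^2$. Substituting $\beta$ yields
$$(1-\xi)Z\le(\alpha^2+\xi)\delta_2^2+\frac{32\alpha^4H^2\log|\mathcal F|}{\xi n}.$$
The claim follows from $\alpha\ge1$, $\xi\le\frac12$ and $\mathbb E\|\hat v-V\|_2^2\le Z$. ∎

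## Appendix C: Proof of Theorem 6.1

By Corollary 4.4 and Lemma 3.2, it remains to bound $\alpha^\star$ from below.

Let the actions be $a=\pm1$, and fix $\beta,\omega\in(0,1)$. There are three cells $\{s_i,t_i\}$, indexed by $i\in\{-1,0,1\}$. Each has mass $\omega/3$, of which $s_i$ receives the fraction $\beta$. A fourth cell consists of one absorbing state with zero reward and mass $1-\omega$. Actions are uniform under $\mu$, and the initial state is $s_0$.

Put $\Gamma=4H(1-\beta)^2$. We specify the transitions and $Q^\star$, and define the rewards by the Bellman equation.

- For $i=\pm1$, both $s_i$ and $t_i$ move to $s_i$ under both actions. Set $Q^\star(s_i,\cdot)=-i$ and $Q^\star(t_i,\cdot)=i$.
- The state $s_0$ is absorbing. Set $Q^\star(s_0,1)=-\Gamma$ and $Q^\star(s_0,-1)=0$.
- Action $a$ moves $t_0$ to $s_a$. Set $Q^\star(t_0,a)=Q^\star(s_0,a)+2a$.

Within each of the three cells, the two values for a given action differ by $2$. Hence $\delta_p(\varphi)\le\omega^{1/p}$.

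Let $e_i=\max_aq_\varphi(s_i,a)-V^\star(s_i)$. For $i=\pm1$, equation (4) reads $e_i=2i(1-\beta)+\gamma e_i$, so $e_i=2iH(1-\beta)$. At $s_0$ it reads
$$q_\varphi(s_0,a)-Q^\star(s_0,a)=2a(1-\beta)+\gamma(1-\beta)e_a+\gamma\beta e_0 .$$
Subtracting the two actions and using $1+\gamma H=H$ gives
$$q_\varphi(s_0,1)-q_\varphi(s_0,-1)=-\Gamma+4(1-\beta)+4\gamma H(1-\beta)^2>0 .$$
The greedy policy therefore plays action $1$ at $s_0$ forever. By (3), its loss is $H\Gamma=4H^2(1-\beta)^2$.

For part (a), let $\beta\to0$. For part (b), take $\beta=\frac12$ and $\omega=12/C$. When $C\ge14$, every state-action pair has mass at least $1/C$, so $C(E)\le C$. The ratio is then at least $H^2(C/12)^{1/p}$. ∎
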